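# The Price of Stable Regularization in Multiclass Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ross and Bagnell showed that a binary classification problem is online learnable exactly when some leave-one-out stable regularized empirical risk minimizer learns it. We determine what becomes of this equivalence with $k$ labels. For classes of Littlestone dimension $d\ge3$, the best rate at which Follow-the-Regularized-Leader can be both stable and no-regret is $\Theta(\min\{1,\sqrt{d\log k/m}\})$ after $m$ rounds. Unrestricted learners need no dependence on $k$. The lower bound allows improper and randomized predictors and unbounded, nonconvex, time-varying regularizers. Without any stability requirement, these algorithms still suffer linear regret for $\Omega(d\log k)$ rounds. With countably many labels the equivalence fails: there is a class of Littlestone dimension at most three on which every Follow-the-Regularized-Leader and Follow-the-Perturbed-Leader algorithm has linear regret. No stable Mirror Descent method over a hypothesis space containing this class exists either. Stability alone does not cause the loss, since every class of finite Littlestone dimension has a stable learner whose rate is nearly optimal and independent of $k$.

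## 1 Introduction

We study online classification with an instance space $\mathcal X$, a label space $\mathcal Y$ of size $k\in\{2,3,\dots,\infty\}$, and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Examples $z_1,z_2,\dots$ from $\mathcal Z=\mathcal X\times\mathcal Y$ arrive in an arbitrary order. Before round $t$ the learner chooses a *predictor* $\theta_t:\mathcal Z\to[0,1]$ with $\sum_y\theta_t(x,y)\le1$ for every $x$. Here $\theta_t(x,y)$ is the probability of answering $y$ on $x$, and any missing mass is an abstention that counts as a mistake. The loss is $1-\theta_t(z_t)$. Identifying $h\in\mathcal H$ with the predictor $(x,y)\mapsto I(h(x)=y)$, the regret after $m$ rounds is

$$\max_{h\in\mathcal H}\sum_{t=1}^m h(z_t)-\sum_{t=1}^m\theta_t(z_t).\tag{1}$$

Ross and Bagnell (2011) explained the regret bounds of many online algorithms by one principle: a regularized empirical risk minimizer (RERM) has no regret if it is stable. For binary classification they proved a converse, using predictors outside $\mathcal H$, and they asked how far the converse extends. For online linear optimization over centrally symmetric sets, Srebro et al. (2011) and Gatmiry et al. (2024) showed that some regularizer always attains essentially the optimal regret. Saha et al. (2012) showed that batching makes any no-regret learner stable on average, but the resulting algorithm need not be a regularized minimizer.

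Multiclass classification is the natural next case. Daniely et al. (2015) bounded its regret in terms of the Littlestone dimension $d$ and $\log k$. Hanneke et al. (2023) removed the dependence on $k$, obtaining regret $O(\sqrt{dm\log m})$, and Ashkezari and Ben-David (2026) obtained the optimal order. The experts used by Hanneke et al. are themselves trained on the observed labels, so their algorithm does not regularize a fixed family of predictors. They also showed that sequential uniform convergence can fail. That failure does not by itself exclude stable regularization, as stochastic convex optimization illustrates (Shalev-Shwartz et al., 2010).

Our main result is that regularization cannot remove the dependence on $k$. On a suitable class, every Follow-the-Regularized-Leader (FTRL) algorithm with stability $\beta\in(0,1]$ has regret

$$\Omega\big(\min\{m,\ d\log k/\beta\}\big).$$

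Every algorithm has stability $1$, so this includes a bound for all FTRL algorithms. A matching stable RERM, which we assemble from known tools, shows that the optimal common rate of stability and average regret is $\sqrt{d\log k/m}$.

The closest earlier construction is that of Cheung et al. (2023), who found an online learnable partial binary class with no learnable total extension. Labels that identify the target classifier are a device of Daniely and Shalev-Shwartz (2014) and Daniely et al. (2015), which Pabbaraju (2024) applied to partial classes. In the batch setting, proper learning (Daniely and Shalev-Shwartz, 2014) and local regularization (Hou, 2026) can both fail. Our argument must additionally handle arbitrary randomized predictors and regularizers of unbounded range. This freedom is substantial: on realizable sequences it lets a RERM attain the mistake bound $d+1$ for every class.

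Section 2 reviews the definitions and results we use. Section 3 states and proves the main theorems. Section 4 treats Mirror Descent and experts that see past instances. Section 5 gives a stable learner with no dependence on $k$, and Section 6 treats realizable sequences. Section 7 lists what remains open.

## 2 Learnability and Stability in the Multiclass Setting

For a sequence $S=(z_1,\dots,z_m)$, let $S_t$ be its first $t$ examples and let $S^{\setminus i}$ be $S$ without $z_i$. The *gain* of a predictor on $S$ is $\theta(S)=\sum_i\theta(z_i)$. An algorithm $\mathbf A$ maps each sequence $S$ to a predictor $\mathbf A_S$ and plays $\mathbf A_{S_{t-1}}$ in round $t$. A randomized algorithm is represented by its expected predictor.

We write $\mathrm{Reg}(m)$ for the supremum of (1) over all sequences of length at most $m$. The algorithm has *no regret* if $\mathrm{Reg}(m)=o(m)$. Logarithms are in base $2$ unless written $\ln$.

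### 2.1 Littlestone Dimension

**Definition 1** (Littlestone, 1988; Daniely et al., 2015). Consider a complete binary tree with an instance at each internal node and two distinct labels on the edges leaving that node. The class $\mathcal H$ *shatters* the tree if every root-to-leaf path agrees with some $h\in\mathcal H$. The **Littlestone dimension** $\mathrm{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees.

A sequence is *realizable* if some $h\in\mathcal H$ agrees with all of it.

**Theorem 2** (Daniely et al., 2015; Hanneke et al., 2023). *The optimal deterministic mistake bound on realizable sequences is $\mathrm{Ldim}(\mathcal H)$. It is attained by the Standard Optimal Algorithm (SOA), whose classifier depends only on the set of past examples and agrees with them. A no-regret algorithm exists if and only if $\mathrm{Ldim}(\mathcal H)<\infty$.*

For binary classes we also use the following bound on sequential Rademacher complexity.

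**Theorem 3** (Alon et al., 2021). *Let $\mathcal G\subseteq\{0,1\}^{\mathcal Z}$ have Littlestone dimension $N$. Let $\epsilon_1,\dots,\epsilon_j$ be independent fair signs, and let each $z_i$ be a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Then $\mathbb E\max_{g\in\mathcal G}\sum_{i=1}^j\epsilon_ig(z_i)\le C\sqrt{Nj}$ for an absolute constant $C$.*

### 2.2 Stability and Regularization

**Definition 4** (see Ross and Bagnell, 2011). An algorithm is **uniform-LOO stable** at rate $\beta(m)$ if, for every $S$ of length $m$ and every $i\le m$,

$$|\mathbf A_S(z_i)-\mathbf A_{S^{\setminus i}}(z_i)|\le\beta(m).$$

It is **online stable** at that rate if this holds for $i=m$.

**Definition 5.** Let $\Theta$ be a family of predictors, and let $\mathbf A$ take values in $\Theta$.

1. $\mathbf A$ is an **FTRL** algorithm if there are functions $\Psi_m:\Theta\to\mathbb R\cup\{\infty\}$, fixed in advance and not identically infinite, such that $\mathbf A_S$ maximizes $\theta(S)-\Psi_{|S|}(\theta)$.
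2. It is a **RERM** if in addition $\Psi_m=\sum_{i=0}^m r_i$, where $\sup r_i-\inf r_i\le\rho_i$ and $\rho_i\to0$.
3. It is an **always asymptotic empirical risk minimizer (always AERM)** if there is a sequence $\epsilon_{\rm erm}(m)\to0$ such that $\mathbf A_S(S)\ge\theta(S)-|S|\epsilon_{\rm erm}(|S|)$ for all $S$ and all $\theta\in\Theta$.

**Follow-the-Perturbed-Leader (FTPL)** is FTRL with random functions $\Psi_m$ drawn independently of the data.

**Theorem 6** (Ross and Bagnell, 2011). *A RERM that is online stable at rate $\beta$ has regret at most $\sum_{i=1}^m\beta(i)+2\sum_{i=0}^m\rho_i$ against every $\theta\in\Theta$ after $m$ rounds.*

## 3 Optimal Rates for Stable Regularization

Our lower bound uses only one consequence of regularized minimization: exchanging the predictors chosen for two datasets cannot increase their combined gain.

**Definition 7.** The **exchange defect** of an algorithm is

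$$\Delta(m)=\sup_{|S|=|S'|\le m}\big[\mathbf A_S(S')+\mathbf A_{S'}(S)-\mathbf A_S(S)-\mathbf A_{S'}(S')\big].$$

Taking $S=S'$ shows that $\Delta\ge0$. For FTRL, adding the optimality inequalities for $S$ and $S'$ cancels the regularizer and gives $\Delta=0$. Averaging over the perturbation gives $\Delta=0$ for FTPL. An always AERM has $\Delta(m)\le2\max_{t\le m}t\,\epsilon_{\rm erm}(t)=o(m)$. The last case includes data-dependent regularizers whose range is $o(m)$.

The following two theorems are our main results.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For all integers $d\ge3$ and $k\ge2$ there is a finite class with $k$ labels and Littlestone dimension at most $d$ on which every algorithm satisfies*

$$\mathrm{Reg}(2m)+\Delta(2m)\ \ge\ c\min\Big\{m,\ \frac{d\log k}{\beta}\Big\}.$$

*Here $m\ge1$ is arbitrary, and $\beta\in(0,1]$ is any bound on the algorithm's online stability at lengths $m+1,\dots,2m$.*

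**Theorem 9.** *Every class with $k<\infty$ labels and Littlestone dimension $d\ge1$ has a RERM that is uniform-LOO stable at rate $O(\sqrt{d\log k/m})$ and has $\mathrm{Reg}(m)=O(\sqrt{dm\log k})$ for all $m$.*

If an FTRL algorithm has $\beta\le\epsilon\le1$ and $\mathrm{Reg}(2m)\le\epsilon m$, Theorem 8 gives $\epsilon\ge\min\{c,\sqrt{cd\log k/m}\}$. The two theorems therefore match.

**Corollary 10.** *Let $d\ge3$. In the worst case over classes with $k<\infty$ labels and Littlestone dimension at most $d$, the smallest value of $\max\{\beta,\mathrm{Reg}(2m)/m\}$ attainable by FTRL, with $\beta$ as in Theorem 8, is*

$$\Theta\Big(\min\Big\{1,\sqrt{d\log k/m}\Big\}\Big).$$

With infinitely many labels, no rate survives, even for unstable algorithms.

**Theorem 11.** *There is a countable class $\mathcal H_\infty$ with countably many labels and Littlestone dimension at most $3$ on which every algorithm satisfies $\mathrm{Reg}(m)+\Delta(m)\ge cm$ for all $m$. Thus $\mathcal H_\infty$ is online learnable, but every FTRL algorithm, FTPL algorithm and always AERM has regret $\Omega(m)$ on it.*

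### 3.1 Detailed Analysis

The hard class hides a bit string $s$ by two-out-of-$n$ secret sharing (Shamir, 1979). Its instances are divided into blocks. Labels from two blocks reveal $s$, while labels from one block look like independent coin flips. We will show that a learner with small regret must predict $s$ on whole blocks after seeing only a few informative examples. The predictors that do so can fit random labels on a single block. A small exchange defect then forces the learner to fit those random labels too, and the adversary profits by reversing them.

Fix $n\ge20$. Let $\mathbb F$ be the field with $2^n$ elements, and identify each $s\in\mathbb F$ with a bit string $(s_1,\dots,s_n)$. Fix $I\subset\mathbb F$ with $|I|=n$. The instances are the pairs $(i,u)\in I\times[n]$, and those with a given $i$ form a *block*.

The *common labels* are the elements of $\mathbb F\times\{0,1\}$. There is also one *private label* $\langle a,s,\tau\rangle$ for each $a,s\in\mathbb F$ and $\tau\in\{0,1\}^I$. This makes at most $2^{3n+1}$ labels. The class $\mathcal H_n$ consists of the constant classifiers with value $(v,0)$, for $v\in\mathbb F$, together with the classifiers

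$$h_{a,s,\tau}(i,u)=\begin{cases}(a+si,\ s_u)&\text{if }s_u=\tau_i,\\ \langle a,s,\tau\rangle&\text{otherwise.}\end{cases}$$

The class $\mathcal H_{n,r}$ has instance space $([r]\times I\times[n])\cup\{*\}$. Its members choose a classifier from $\mathcal H_n$ independently on each of the $r$ copies, and they all label $*$ by $(0,0)$.

**Lemma 12.** $\mathrm{Ldim}(\mathcal H_{n,r})\le3r$.

*Proof.* It suffices to learn $\mathcal H_n$ with three mistakes on realizable sequences. Once a private label appears, the target is known and there are no further mistakes.

Count the first example as a mistake. Suppose it lies in block $i$ and has the common label $(v,b)$. Predict $(v,b)$ everywhere until a second mistake occurs. That mistake shows that the target is some $h_{a,s,\tau}$. The only common label that this target uses in block $i$ is $(v,b)$. So if the new label is a common label $(v',b')$, it comes from a block $i'\ne i$.

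The equations $a+si=v$ and $a+si'=v'$ determine $a$ and $s$. From then on, predict $(a+sj,s_u)$ on each instance $(j,u)$. A third mistake must reveal a private label. ∎

For the next two lemmas, fix an algorithm for $\mathcal H_{n,r}$ and a horizon $10^6\le m\le rn$. Write $R=\mathrm{Reg}(m)$ and $\Delta=\Delta(m)$. Draw a secret $(a^q,s^q)\in\mathbb F^2$ uniformly and independently for each copy $q\in[r]$, and put

$$F(q,i,u)=(a^q+s^qi,\ s^q_u).$$

Given the secrets, generate a sequence $S$ of length $m$ with independent rounds:

- With probability $\delta=1/100$, the round is *informative*. Its example is $(\xi,F(\xi))$, with $\xi$ uniform on $[r]\times I\times[n]$.
- Otherwise its example is $(*,y)$, with $y$ uniform on a fixed set of $L=2^{20}$ labels.

For a fresh uniform $\xi$, define

$$e_t=\mathbb E\big[1-\mathbf A_{S_t}(\xi,F(\xi))\big]\ge0.$$

The first lemma says that the learner must predict $F$ well, although no predictor gains much on $S$.

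**Lemma 13.** *We have $\sum_{t=0}^{m-1}e_t\le100R+0.0051m$. Moreover, $\mathbb E\,\mathbf A_{S_t}(S_t)\le0.012m$ for every $t\le m$.*

*Proof.* Take the classifier with the true secrets. In each block, set its bit of $\tau$ to agree with the first informative example in that block. Its gain is at least the number of informative rounds minus the number of pairs of informative rounds sharing a block. There are $rn\ge m$ blocks, so its expected gain is at least $\delta m-\delta^2m/2$.

The learner's expected gain in round $t+1$ is at most $\delta(1-e_t)+1/L$. Hence

$$R\ge\delta\sum_{t=0}^{m-1}e_t-\frac{\delta^2m}{2}-\frac mL,$$

which gives the first claim.

Let $N_y$ count the occurrences of $(*,y)$ in $S$. Any predictor gains at most $\max_yN_y$ on the uninformative rounds, and

$$\mathbb E\max_yN_y\le\Big(\sum_y\mathbb EN_y^2\Big)^{1/2}\le\sqrt{m+m^2/L}\le0.002m.$$

The informative rounds add at most $0.01m$ in expectation. ∎

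We next build a second sequence $X$ from the same secrets and otherwise independent randomness. Let $p=\lfloor m/2\rfloor$. Choose $i\in I$ uniformly, and choose a uniformly random list of $p$ distinct instances from $[r]\times\{i\}\times[n]$.

- The first $p$ rounds present these instances with their labels under $F$.
- The next $p$ rounds present them again, in a fresh uniformly random order, with the bit of each label flipped.

Put $v^q=a^q+s^qi$. Conditional on $i$, the chosen instances and all the $v^q$, the bits $s^q_u$ are independent and fair. Therefore

$$\mathbb E[\text{learner's gain on the first }p\text{ rounds of }X]\le p/2.\tag{2}$$

Each of these $p$ instances is marginally uniform on $[r]\times I\times[n]$ and independent of the secrets and of $S$. Consequently

$$\mathbb E\,\mathbf A_{S_t}(X_p)=p(1-e_t).\tag{3}$$

**Lemma 14.** $R+\Delta\ge m/10^4$.

*Proof.* Let $t=p+j$ with $0\le j<p$. The prefix $X_t$ consists of $j$ pairs of conflicting examples and a set $U_j$ of $p-j$ examples that have not yet been flipped. Any predictor gains at most one on each conflicting pair. Applying Definition 7 to $X_t$ and $S_t$, and dropping nonnegative terms, gives

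$$j+\mathbf A_{X_t}(U_j)\ \ge\ \mathbf A_{X_t}(X_t)\ \ge\ \mathbf A_{S_t}(X_p)-\mathbf A_{S_t}(S_t)-\Delta.$$

By (3) and Lemma 13,

$$\mathbb E\sum_{z\in U_j}\big(1-\mathbf A_{X_t}(z)\big)\le pe_t+0.012m+\Delta.$$

Given $X_t$, the next example is the flip of a uniformly random $z\in U_j$. The learner gains at most $1-\mathbf A_{X_t}(z)$ on it. Its expected gain in this round is therefore at most

$$\frac{pe_t+0.012m+\Delta}{p-j}.$$

Use this bound when $p-j>p/4$, and use the bound $1$ in the other rounds, of which there are at most $p/4$. By Lemma 13, the expected gain on the second half of $X$ is at most

$$\frac p4+4\sum_{t=0}^{m-1}e_t+0.048m+4\Delta\ \le\ \frac p4+400R+0.0684m+4\Delta.$$

The classifier that is constantly $(v^q,0)$ on each copy $q$ gains exactly $p$ on $X$. Together with (2), this gives

$$401R+4\Delta\ge p/4-0.0684m\ge0.055m,$$

and the lemma follows. ∎

Set $c_0=1/(2\cdot10^6)$. Call a class **$D$-hard** if it has both of the following properties:

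1. Some example $z_0$ agrees with every classifier in the class.
2. Every algorithm has $\mathrm{Reg}(m)+\Delta(m)\ge c_0m$ for all $1\le m\le D$.

The class $\mathcal H_{n,r}$ is $rn$-hard. Lemma 14 covers $m\ge10^6$. For smaller $m$, a single example labeled by a random one of two constant classifiers gives regret at least $1/2$.

Stability magnifies hardness, because a stable learner must see an example many times before it can respond to it.

**Lemma 15.** *On a $D$-hard class, every algorithm satisfies*

$$\mathrm{Reg}(2m)+\Delta(2m)\ge(c_0^2/8)\min\{m,D/\beta\},$$

*with $\beta$ as in Theorem 8.*

*Proof.* Put

$$\ell=\max\big\{1,\min\{m,\lfloor c_0/(2\beta)\rfloor\}\big\},\qquad m'=\min\{D,\lfloor m/\ell\rfloor\}.$$

For a sequence $S$, let $\widetilde S$ consist of $m$ copies of $z_0$, followed by $S$ with each example repeated $\ell$ times. Define a new algorithm by $\mathbf A'_S=\mathbf A_{\widetilde S}$, and denote its regret and defect by $\mathrm{Reg}'$ and $\Delta'$. If $|S|\le m'$, then $|\widetilde S|\le2m$. The common prefix cancels in Definition 7, so

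$$\ell\,\Delta'(m')\le\Delta(2m).$$

Every $h\in\mathcal H$ gains $m+\ell h(S)$ on $\widetilde S$. The algorithm $\mathbf A$ gains at most $m$ on the prefix. By stability, it gains at most $\mathbf A'_{S_{t-1}}(z_t)+(\ell-1)\beta$ on each copy of $z_t$. Since $(\ell-1)\beta\le c_0/2$,

$$\ell\,\mathrm{Reg}'(m')\le\mathrm{Reg}(2m)+c_0\ell m'/2.$$

Applying $D$-hardness to $\mathbf A'$ gives $\mathrm{Reg}(2m)+\Delta(2m)\ge c_0\ell m'/2$. Finally, $\ell\lfloor m/\ell\rfloor\ge m/2$ and $\ell\ge\min\{m,c_0/(4\beta)\}$. Hence $\ell m'\ge(c_0/4)\min\{m,D/\beta\}$. ∎

*Proof of Theorem 8.* If $k\ge2^{61}$, take $\mathcal H_{n,r}$ with $r=\lfloor d/3\rfloor$ and $n=\lfloor(\log k-1)/3\rfloor$. It uses at most $k$ labels, has dimension at most $d$, and is $D$-hard with $D=rn\ge(d\log k)/20$.

If $k<2^{61}$, take all binary functions on $d$ points, extended by a fixed label on $*$. Fair labels on distinct points show that this class is $d$-hard, and $d\ge(d\log k)/61$. In both cases, apply Lemma 15. ∎

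*Proof of Theorem 11.* Take the union of the classes $\mathcal H_{n,1}$ for $n\ge20$. Make their instances and labels disjoint, except for $*$, to which all classifiers now assign one shared label. Extend each classifier to the other components using a new private label of its own.

The first example other than $*$ either identifies the target or has a common label from the target's component. The strategy of Lemma 12 therefore still makes at most three mistakes. For a given $m$, restrict attention to a component with $n\ge m$, which is $n$-hard. ∎

For the upper bound we take the conjugate of a supremum over martingales. This follows the approach of Srebro et al. (2011), which goes back to Pisier (1975).

*Proof of Theorem 9.* We first bound the Littlestone dimension of the binary class $\{z\mapsto h(z):h\in\mathcal H\}$, as in Hanneke et al. (2023). Suppose it shatters a tree of depth $N\ge d$. For each path choose a classifier that follows it, and run SOA along the path with that classifier's labels. The times and correct labels of the at most $d$ mistakes determine the path. Hence

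$$2^N\le\sum_{j\le d}\binom Njk^j\le(eNk/d)^d,$$

and so $N=O(d\log k)$.

Let $E$ be the space of finitely supported real functions on $\mathcal Z$. View an example as a unit vector and a dataset as its vector of counts, and extend $\theta(\cdot)$ linearly to $E$. Define

$$V_0(w)=\max_{h\in\mathcal H}h(w),\qquad V_{j+1}(w)=\sup_{z\in\mathcal Z}\tfrac12\big[V_j(w+z)+V_j(w-z)\big].$$

By induction, each $V_j$ is convex, $V_j\le V_{j+1}$, and $V_j(w+w')\le V_j(w)+V_0(w')$. Theorem 3 gives $V_j(0)\le K\sqrt j$ with $K=O(\sqrt{d\log k})$. It follows that $0\le V_j-V_0\le K\sqrt j$ everywhere.

Put $\Phi_m=\frac1{m+1}\sum_{j=0}^mV_j$ and $\kappa_m=K/\sqrt{m+1}$. Then

$$\Phi_m(w+z)+\Phi_m(w-z)-2\Phi_m(w)\le\frac{2\,(V_{m+1}(w)-V_0(w))}{m+1}\le2\kappa_m,\tag{4}$$

$$0\le\Phi_m-\Phi_{m-1}=\frac{V_m-\Phi_{m-1}}{m+1}\le\kappa_m.\tag{5}$$

Let $\Theta$ be the closed convex hull of $\mathcal H$ in $\mathbb R^{\mathcal Z}$ under pointwise convergence. Its elements are predictors. Define

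$$\Psi_m(\theta)=\sup_{w\in E}\,[\theta(w)-\Phi_m(w)].$$

We have $\Psi_0=0$ on $\Theta$. By (5), $r_m=\Psi_m-\Psi_{m-1}$ takes values in $[-\kappa_m,0]$, so we may take $\rho_m=\kappa_m$.

By the Hahn–Banach theorem, $\Phi_m$ has a subgradient $\theta$ at every $w$. Any such subgradient satisfies $\theta(w')\le\Phi_m(w+w')-\Phi_m(w)\le V_0(w')$ for all $w'$, and so lies in $\Theta$ by separation. The maximizers of $\theta(w)-\Psi_m(\theta)$ are therefore exactly these subgradients. Choosing one for each dataset defines a RERM.

Let $w$ be a dataset of size $m$ containing $z$. By convexity and (4), the gain on $z$ of the output on $w$ is within $2\kappa_m$ of $\Phi_m(w)-\Phi_m(w-z)$. Likewise, the gain on $z$ of the output on $w-z$ is within $2\kappa_{m-1}$ of $\Phi_{m-1}(w)-\Phi_{m-1}(w-z)$. By (5), these two differences are within $\kappa_m$ of each other.

The RERM is thus uniform-LOO stable at rate $5K/\sqrt m$. Theorem 6 gives regret $O(K\sqrt m)$. ∎

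## 4 Mirror Descent and History-Dependent Experts

Mirror Descent and adaptive gradient methods need not have a small exchange defect. Ross and Bagnell (2011) analyze Mirror Descent as a *regularized surrogate loss minimizer* (RSLM), whose surrogates and regularizers may depend on the past. Their theorem shows that a stable RSLM has no regret against its entire hypothesis space. That guarantee is already too strong for $\mathcal H_\infty$.

**Theorem 16.** *Let $10^6\le m\le rn$. Suppose that on sequences of length at most $m$, an algorithm has regret at most $R$ against $\mathcal H_{n,r}$ and against every predictor that it can output. Then $R\ge m/250$.*

*Proof.* By Lemma 13, some $t$ has $e_t\le100R/m+0.0051$. Run the algorithm on $X_p$ and compare it with the predictor $\mathbf A_{S_t}$. By (2) and (3),

$$R\ge p(1/2-e_t)\ge0.247m-50R.$$

Rearranging proves the theorem. ∎

**Corollary 17.** *If $\Theta\supseteq\mathcal H_\infty$ is any family of predictors, no algorithm with outputs in $\Theta$ has no regret against $\Theta$. In particular, there is no RSLM over $\Theta$ that is online stable in its surrogate losses.*

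The binary equivalence of Ross and Bagnell uses the experts of Ben-David et al. (2009), whose predictions depend on earlier instances but not on earlier labels. These experts are predictors on the enlarged instance space $\mathcal X^*$ of histories. Allowing them does not restore the equivalence.

**Corollary 18.** *No RERM that is online stable on all datasets from $\mathcal X^*\times\mathcal Y$ has no regret against $\mathcal H_\infty$ when each instance is supplied together with its history.*

*Proof.* Work in a component with $n\ge m$. Lemma 13 is unchanged when the instances of $S$ carry their histories. In the proof of Theorem 16, prefix every instance of $X_p$ with the list of instances of $S_t$. That list is independent of the secrets, so (2) and (3) still hold. By Theorem 6, the RERM has regret $o(m)$ against its own outputs on the resulting sequences. Theorem 16 then rules out regret $o(m)$ against $\mathcal H_\infty$. ∎

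## 5 Hedge and Stability without Regularized Minimization

Once the exchange defect is unrestricted, the factor $\log k$ in Theorem 8 disappears. We show this by training the experts of Hanneke et al. (2023) on a random subsample while scoring them on all examples.

**Theorem 19.** *Let $\mathrm{Ldim}(\mathcal H)=d$, with any number of labels. For every horizon $m$ and every $\beta\in(0,1]$, there is an algorithm that is uniform-LOO stable with constant $2\beta$ at all lengths up to $m$ and has*

$$\mathrm{Reg}(m)\le\frac{d\,(1+\ln(m+1))}{\beta}+\frac{\beta m}{8}.$$

*Proof.* Mark each example independently with probability $\beta$. For every $J\subseteq[m]$ with $|J|\le d$, create an expert that runs SOA and receives the $j$th marked example exactly when $j\in J$. If its examples become unrealizable, it predicts a fixed label. There are at most $(m+1)^d$ experts.

Run Hedge (Freund and Schapire, 1997) over these experts with learning rate $\beta$, and output its expected predictor over the marks. For every outcome of the marks, Hedge has regret at most $d\ln(m+1)/\beta+\beta m/8$ against each expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

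Fix a sequence and a classifier $h\in\mathcal H$. Consider the expert that accepts a marked example exactly when $h$ is right on it and the expert is wrong. By Theorem 2, it accepts at most $d$ examples. Each round on which $h$ is right and this expert is wrong is marked with conditional probability $\beta$. The expected number of such rounds is therefore at most $d/\beta$. This proves the regret bound.

For stability, use the same marks on the examples common to $S$ and $S^{\setminus i}$. With probability $1-\beta$, the example $z_i$ is unmarked. Its removal then changes no expert's classifier and changes each cumulative loss by $0$ or $1$. The two Hedge distributions are within total variation distance $1-e^{-\beta}\le\beta$. The expected predictors therefore differ by at most $2\beta$ on every example. ∎

Tuning $\beta$ makes both the stability and the average regret $O(\sqrt{d\log(m+1)/m})$, for every $k$.

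## 6 Is Label Noise Necessary?

Lemma 14 uses sequences that no classifier in the class fits. The next example shows that it has to.

**Example 20.** *For every class of Littlestone dimension $d$ and every horizon $m$, some RERM makes at most $d+1$ expected mistakes on all realizable sequences of length $m$.*

*Proof.* Put $\gamma=1/m$. For a finite realizable set $B\subseteq\mathcal Z$, let $\theta_B$ follow SOA trained on $B$, except that it abstains with probability $\gamma$ on instances absent from $B$. Take these predictors together with $\mathcal H$ as the hypothesis space. Give $\theta_B$ the penalty $\gamma(1-2^{-|B|})$ and each $h\in\mathcal H$ the penalty $\gamma$. Use these penalties as $r_0$, taking the smallest one if a predictor occurs more than once, and set $r_i=0$ for $i\ge1$.

On a realizable dataset whose set of examples is $B$, the predictor $\theta_B$ has zero loss and penalty less than $\gamma$. If $B'\not\supseteq B$, then $\theta_{B'}$ has loss at least $\gamma$. If $B'\supsetneq B$, then $\theta_{B'}$ has a larger penalty, as does every other $h\in\mathcal H$. The RERM therefore outputs $\theta_B$, and its total loss is at most $d+\gamma m$. ∎

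## 7 Conclusions and Open Questions

We have shown that stable regularized risk minimization characterizes online classification for every finite label space, at the exact rate $\sqrt{d\log k/m}$ when $d\ge3$. For countable label spaces the characterization fails, and it fails for every FTRL algorithm, FTPL algorithm and always AERM. Stable learners remain available at nearly optimal rates, but they cannot approximately minimize the empirical risk over the family of predictors they use.

Two questions remain. First, for FTRL without any stability requirement, our bounds determine the number of rounds needed to reach a small constant average regret, namely $\Theta(d\log k)$. For longer horizons they place the optimal regret between $\Omega(\sqrt{dm}+d\log k)$ and $O(\sqrt{dm\log k})$, where the term $\sqrt{dm}$ is the general lower bound of Ben-David et al. (2009). If the lower expression is the truth, Theorem 8 implies that an optimal FTRL algorithm must have a stability rate much larger than its average regret. Second, we do not know a combinatorial condition that identifies which classes with infinitely many labels admit a stable RERM.
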